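\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\1{\mathbf{1}}
\def\Lip{\mathrm{Lip}}
\def\id{\mathrm{id}}
\let\la=\lambda
\let\eps=\varepsilon

\begin{document}

\title{\textbf{On the optimality of the transport coupling of martingale measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two orthogonal martingale measures can be coupled by means of the optimal
transport map between their covariance measures, with an error on Lipschitz
integrands bounded by the Wasserstein distance $W_2$. We determine when no other
coupling has a better bound, for a first covariance measure with a density in
$\RR^d$. The bound is exactly optimal only when the map translates or dilates
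along the rays of a Lipschitz function. It is optimal up to a constant,
uniformly in the second measure, if and only if $d=1$ and the derivative of the
quantile function satisfies a reverse H\"older inequality. For the uniform law
on a cube of dimension $d\geq2$, the largest possible gain over transportation
is of order $\sqrt{\log(eW_\infty/W_2)}$. The better couplings can be constructed
in the probability space of the given martingale measure.
\end{abstract}

\section{Introduction}

We study the problem of coupling two orthogonal martingale measures so that
their integrals of all Lipschitz functions are close. Fontbona, Gu\'erin and
M\'el\'eard \cite{FGM} take the image of the first one under a predictable
optimal transport map, and bound the error by the quadratic Wasserstein distance
between the covariance measures. We ask here when this is the best that can be
done. There is room for improvement because a martingale measure can be
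transformed by any isometry between $L^2$ spaces, whether or not it comes from a
map. We first treat the question for two fixed measures, and return to
martingale measures in the last section.

\medskip

Let $\mathcal P_2(\RR^d)$ be the set of probability measures with finite second
moment, and $W_p$, $1\leq p\leq\infty$, the Wasserstein distances. The norm of
the real space $L^2(\mu)$ is written $\|\cdot\|_\mu$, and the Lebesgue measure of
a set $E$ is written $|E|$.

A {\it linear coupling} of $\mu,\nu\in\mathcal P_2(\RR^d)$ is a pair of linear
isometries $U:L^2(\mu)\to\mathcal H$ and $V:L^2(\nu)\to\mathcal H$ into the same
Hilbert space. Any joint realization of two white noises with intensities $\mu$
and $\nu$ is such a pair. We set
$$D(\mu,\nu)=\inf_{(U,V)}\ \sup_{\Lip(\phi)\leq1}\|U\phi-V\phi\|.$$
The definitions of $D$ and $W_2$ will also be used for finite measures of equal
mass. Theorem \ref{theo:coupling} below shows that $D$ is precisely the best
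quantity that can replace $W_2$ in the estimate of \cite{FGM}.

A transference plan $\pi$ gives a linear coupling with $\mathcal H=L^2(\pi)$,
$U\phi=\phi(x)$ and $V\phi=\phi(y)$. We shall see that
$$W_1\leq D\leq W_2 .$$
Our first result describes the cases of equality on the right.

\begin{theo}\label{theo:rigid}
Let $\mu,\nu\in\mathcal P_2(\RR^d)$, with $\mu$ absolutely continuous, and let
$T$ be the quadratic optimal transport map from $\mu$ to $\nu$. Then
$D(\mu,\nu)=W_2(\mu,\nu)$ if and only if one of the following holds:
\begin{itemize}
\item[a)] $W_1(\mu,\nu)=W_2(\mu,\nu)$;
\item[b)] there are a $1$-Lipschitz function $\delta:\RR^d\to\RR_+$ and a
function $a:\RR^d\to\RR_+$, constant on each connected component of
$\{\delta>0\}$, such that for $\mu$-almost every $x$,
$$\delta(Tx)=a(x)\delta(x)\quad\mbox{and}\quad |Tx-x|=|\delta(Tx)-\delta(x)|.$$
\end{itemize}
\end{theo}

In case a) all points travel the same distance, as in a translation. An example
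of b) is $Tx=ax+(1-a)p(x)$, where $a\in[0,1]$ and $p$ is the nearest point
projection onto a closed set. In general b) forces the gradient of $|Tx-x|$ to
be parallel to $Tx-x$. Thus $D<W_2$ already for a standard Gaussian law in the
plane and $Tx=(2x_1,3x_2)$.

\medskip

For rates of convergence, optimality up to a constant is what matters. We say
that {\it transportation is efficient at $\mu$} if there is $C<\infty$ such that
\begin{equation}\label{eq:eff}
W_2(\mu,\nu)\leq C\,D(\mu,\nu)\quad\mbox{for all }\nu\in\mathcal P_2(\RR^d).
\end{equation}
The next two theorems decide this property for every measure with a density.

\begin{theo}\label{theo:line}
Let $\mu\in\mathcal P_2(\RR)$ have quantile function $Q$. Transportation is
efficient at $\mu$ if and only if $Q$ is locally absolutely continuous on
$(0,1)$ and, for some $A<\infty$, its derivative $w$ satisfies
\begin{equation}\label{eq:RH}
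\left(\frac1{|I|}\int_I w^2\right)^{1/2}\leq\frac A{|3I|}\int_{3I}w
\end{equation}
for every closed interval $I$ whose concentric triple $3I$ lies in $(0,1)$. The
constants $C$ in \eqref{eq:eff} and $A$ can each be bounded in terms of the other.
\end{theo}

If $\mu$ has a log-concave density, then $1/w$ is concave and \eqref{eq:RH}
holds with $A=6$. So \eqref{eq:eff} holds for all these laws with a universal
constant. For the density proportional to $|x|^s$ on $[-1,1]$, with $s>-1$,
transportation is efficient exactly when $s<1$.

\begin{theo}\label{theo:higher}
Let $d\geq2$ and $\mu\in\mathcal P_2(\RR^d)$.
\begin{itemize}
\item[i)] If $\mu$ has a nonzero absolutely continuous part, transportation is
not efficient at $\mu$.
\item[ii)] If $\mu$ is the uniform law on $[0,1]^d$, there are $c,C>0$,
depending only on $d$, such that for all $R\geq1$,
$$c\sqrt{\log(eR)}\leq
\sup\left\{\frac{W_2(\mu,\nu)}{D(\mu,\nu)}:\ \nu\neq\mu,\
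W_\infty(\mu,\nu)\leq R\,W_2(\mu,\nu)\right\}\leq C\sqrt{\log(eR)}.$$
\end{itemize}
\end{theo}

The bound $D\leq W_2$ is, in our notation, the one obtained in \cite{FGM} and,
for an empirical measure $\nu$, in \cite{FGM2}. When finitely many integrands
are fixed in advance and their squared errors are added, the best coupling is
the classical one between Gaussian vectors \cite{GS,Ge}. Rotations of the noise
adapted in this way to a given coefficient are used for the Landau equation in
\cite{FG}, and the analogue for a fixed reproducing kernel is studied in
\cite{ZWN}. In our problem, as in \cite{FGM}, the coupling is chosen before the
integrand. We know of no earlier work on its optimality.

The three theorems are proved in the next three sections. For the first one, we
show that a worst random integrand satisfies a symmetry relation, which can be
diagonalized along the transport rays. The other two depend on whether a single
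Lipschitz function can detect displacements of many different sizes at once. On
the line, under \eqref{eq:RH}, it can use essentially disjoint sets for the
different sizes. In the plane we prevent this by placing the displacements on
finely interlaced strips.

\section{Proof of Theorem \ref{theo:rigid}}

We begin with some general properties of $D$. Let $\mathcal L$ be the set of
$1$-Lipschitz functions vanishing at $0$. It is compact for locally uniform
convergence, and embeds continuously in $L^2(\mu+\nu)$ by dominated convergence.
Let $\mathcal K$ be the set of linear contractions $K:L^2(\nu)\to L^2(\mu)$ with
$K1=1$, and put
$$e(K,\phi)=\|\phi\|_\mu^2+\|\phi\|_\nu^2-2\langle\phi,K\phi\rangle_\mu .$$

\begin{prop}\label{prop:basic}
\begin{itemize}
\item[i)] $D$ is a distance on $\mathcal P_2(\RR^d)$, and $W_1\leq D\leq W_2$.
For finite measures, $D(\mu_0+\mu,\mu_0+\nu)\leq D(\mu,\nu)$.
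\item[ii)] If countably many Lipschitz functions $\phi_i$ satisfy
$\sum_i|\nabla\phi_i|\leq1$ Lebesgue almost everywhere, then
$$\sum_i\big(\|\phi_i\|_\nu-\|\phi_i\|_\mu\big)^2\leq D^2(\mu,\nu).$$
\item[iii)] With $P$ ranging over the probability measures on $\mathcal L$,
$$D^2(\mu,\nu)=\min_{K\in\mathcal K}\max_{\phi\in\mathcal L}e(K,\phi)
=\max_P\min_{K\in\mathcal K}\int e(K,\phi)\,P(d\phi).$$
\end{itemize}
\end{prop}

\begin{proof}
An optimal plan gives $D\leq W_2$. All constants are $1$-Lipschitz, so a linear
coupling of finite cost satisfies $U1=V1$. Hence
$\int\phi\,d(\nu-\mu)=\langle V\phi-U\phi,U1\rangle$, and $W_1\leq D$ by the
Kantorovich--Rubinstein formula. Given linear couplings of $(\mu,\nu)$ and of
$(\nu,\eta)$, write their Hilbert spaces as $L^2(\nu)\oplus\mathcal H_1$ and
$L^2(\nu)\oplus\mathcal H_2$. Embedding both in
$L^2(\nu)\oplus\mathcal H_1\oplus\mathcal H_2$ proves the triangle inequality.
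For the last part of i), use $\phi\mapsto(\phi,U\phi)$ and
$\phi\mapsto(\phi,V\phi)$, with values in $L^2(\mu_0)\oplus\mathcal H$.

In ii), every finite sum $\sum\pm\phi_i$ is $1$-Lipschitz. Averaging over the
signs bounds $\sum\|U\phi_i-V\phi_i\|^2$ by the squared cost of $(U,V)$. We
conclude by the triangle inequality in $\mathcal H$.

A linear coupling of finite cost gives $K=U^*V\in\mathcal K$, with
$\|U\phi-V\phi\|^2=e(K,\phi)$. Conversely, $K\in\mathcal K$ arises from
$U\phi=(\phi,0)$ and $V\phi=(K\phi,(\id-K^*K)^{1/2}\phi)$, for which $U1=V1$. The
set $\mathcal K$ is convex and compact in the weak operator topology, and
$\int e(K,\phi)P(d\phi)$ is affine and continuous in each of $K$ and $P$. So iii)
follows from the minimax theorem \cite{Si}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:rigid}]
Condition a) is sufficient by Proposition \ref{prop:basic} i). Assume b). Let
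$O_i$ be the components of $\{\delta>0\}$, let $a_i$ be the value of $a$ on
$O_i$, and set $\delta_i=\delta\1_{O_i}$. For almost every $x$, the function
$\delta$ is affine on $[x,Tx]$, and $Tx=x$ if $\delta(x)=0$. It follows that
$\delta_i\circ T=a_i\delta_i$ $\mu$-almost everywhere. By Proposition
\ref{prop:basic} ii),
$$D^2\geq\sum_i(a_i-1)^2\|\delta_i\|_\mu^2=\int|Tx-x|^2\mu(dx)=W_2^2 .$$

We now assume $D=W_2$ and prove that a) or b) holds.

\medskip

{\it Step 1: a symmetry relation.} Let $P$ attain the maximum in Proposition
\ref{prop:basic} iii), and let $K_T\phi=\phi\circ T$. Then
$$W_2^2=\min_K\int e(K,\phi)\,dP\leq\int e(K_T,\phi)\,dP
=\iint(\phi(Tx)-\phi(x))^2\,d\mu\,dP\leq W_2^2 .$$
Therefore $K_T$ is a minimizer and, for $\mu$-almost every $x$,
\begin{equation}\label{eq:sat}
|\phi(Tx)-\phi(x)|=|Tx-x|\quad\mbox{for $P$-almost every }\phi .
\end{equation}
Define the $1$-Lipschitz map $\Phi:\RR^d\to L^2(P)$ by $\Phi(x)(\phi)=\phi(x)$,
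and let $\Delta(x)=\Phi(Tx)-\Phi(x)$. When $Tx\neq x$, \eqref{eq:sat} says that
$\Delta(x)=|Tx-x|\,\sigma(x)$, where $\sigma(x)\in L^2(P)$ takes the values
$\pm1$.

Let $\alpha,\beta\in L^2(\mu)$ have mean zero, and let
$S=\alpha\otimes\beta-\beta\otimes\alpha$. The operators $\exp(tS)K_T$ belong to
$\mathcal K$. Differentiating at $t=0$ gives
$\int\langle\phi,S(\phi\circ T)\rangle_\mu\,dP=0$. Since also
$\langle\phi,S\phi\rangle_\mu=0$, we get in $L^2(P)$
$$\Big\langle\int\alpha\Phi\,d\mu,\int\beta\Delta\,d\mu\Big\rangle
=\Big\langle\int\alpha\Delta\,d\mu,\int\beta\Phi\,d\mu\Big\rangle .$$
Fix a Borel set $X$ of full $\mu$-measure on which $T$ is monotone (see
\cite{Vi}, Ch.~2), \eqref{eq:sat} holds, and $(\Phi,\Delta)$ takes its values in
the support of its law under $\mu$. Take for $\alpha$ and $\beta$ differences of
normalized indicators of preimages of small balls under $(\Phi,\Delta)$. Letting
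the radii tend to zero, we obtain for all $x,x',z,z'\in X$
\begin{equation}\label{eq:sym}
\langle\Phi(x')-\Phi(x),\Delta(z')-\Delta(z)\rangle
=\langle\Delta(x')-\Delta(x),\Phi(z')-\Phi(z)\rangle .
\end{equation}

{\it Step 2: almost every ray meets $X$ again.} The argument is of the kind used
for the initial points of transport rays in \cite{BC}. Let $X'$ be the set of
$z\in X$ such that $Tz\neq z$ and the open segment $(z,Tz)$ meets $X$. It is
analytic, hence measurable. We claim that
$$X^*=X'\cup\{x\in X:Tx=x\}$$
has full measure. Otherwise $X\setminus X^*$ contains a compact set $E$ with
$|E|>0$ on which $T$ is continuous. For $0<t<1$, let $T_t=(1-t)\id+tT$.
Monotonicity gives $|T_tz-T_tz'|\geq(1-t)|z-z'|$, so that
$|T_t(E)|\geq(1-t)^d|E|$. But $T_t(E)$ is disjoint from $E$ and lies within
distance $O(t)$ of it. Hence $|T_t(E)|\to0$ as $t\to0$, a contradiction.

\medskip

{\it Step 3: diagonalization.} For $z\in X'$, choose $z'\in(z,Tz)\cap X$, and let
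$v$ be the unit vector pointing from $z$ to $Tz$. Recall that a $1$-Lipschitz
function with slope $\pm1$ along a segment is differentiable at the interior
points of that segment (see \cite{EG}). So $P$-almost every $\phi$ has gradient
$\sigma(z)(\phi)\,v$ at $z'$. It is also affine on $[z',Tz']$, by \eqref{eq:sat}.
Thus $\Delta(z')=\langle v,Tz'-z'\rangle\sigma(z)$, and
\begin{equation}\label{eq:ray}
\Phi(z')-\Phi(z)=|z'-z|\,\sigma(z),\qquad
\Delta(z')-\Delta(z)=\kappa(z)|z'-z|\,\sigma(z),
\end{equation}
where $\kappa(z)=\langle v,Tz'-Tz\rangle/|z'-z|-1\geq-1$. Inserting this in
\eqref{eq:sym}, we find that
\begin{equation}\label{eq:eigen}
x\mapsto\langle\Delta(x)-\kappa(z)\Phi(x),\sigma(z)\rangle
\quad\mbox{is constant on }X.
\end{equation}
Comparing its values at $x\in X'$ and at the point $x'$ chosen for $x$, and using
\eqref{eq:ray} again, gives $(\kappa(x)-\kappa(z))\langle\sigma(x),\sigma(z)\rangle=0$.

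For each value $k$ of $\kappa$, let $\Pi_k$ be the orthogonal projection onto the
closed span of $\{\sigma(z):\kappa(z)=k\}$. These projections are mutually
orthogonal. For $x\in X^*$, the vector $\Pi_k\Delta(x)$ equals $\Delta(x)$ if
$x\in X'$ and $\kappa(x)=k$, and vanishes otherwise. By \eqref{eq:eigen}, there
are vectors $b_k$ in the range of $\Pi_k$ with
$$\Pi_k\Delta=k\,\Pi_k\Phi+b_k\quad\mbox{on }X.$$

Suppose that $\kappa(z)=0$ for some $z\in X'$. Then $\Pi_0\Delta$ is the nonzero
constant $\Delta(z)$, and so $\Delta=\Delta(z)$ on $X^*$. In particular
$|Tx-x|=W_2$ on $X^*$. The $1$-Lipschitz function
$\psi=\langle\Phi,\sigma(z)\rangle$ satisfies $\psi\circ T-\psi=W_2$ there, and
a) follows.

\medskip

{\it Step 4: construction of $\delta$.} Suppose that $\kappa$ does not vanish,
and set $\Phi_k=\Pi_k\Phi+b_k/k$ on $\RR^d$. For $x\in X^*$,
\begin{equation}\label{eq:dil}
\Phi_k(x)=\Pi_k\Delta(x)/k,\qquad \Phi_k(Tx)=(1+k)\Phi_k(x).
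\end{equation}
At a point $p$ of $Y=X^*\cup T(X^*)$, at most one of the vectors $\Phi_k(p)$ is
therefore nonzero. If there is one, we call $k$ the type of $p$ and write
$\Phi_k(p)=\delta(p)s_p$, with $\delta(p)>0$ and $s_p$ taking the values $\pm1$.
Otherwise we set $\delta(p)=0$.

If $p$ and $p'$ have different types, then $s_p$ and $s_{p'}$ are orthogonal
signs, so $\int|s_p-s_{p'}|\,dP=1$. Consequently
\begin{equation}\label{eq:balls}
\delta(p)+\delta(p')=\langle\Phi(p)-\Phi(p'),s_p-s_{p'}\rangle\leq|p-p'| .
\end{equation}
Since each $\Phi_k$ is $1$-Lipschitz, it follows that $\delta$ is $1$-Lipschitz
on $Y$. Extend it by $\delta(y)=\sup_{p\in Y}(\delta(p)-|y-p|)_+$. The set
$\{\delta>0\}$ is the union of the open balls $B(p,\delta(p))$, and balls of
different types are disjoint by \eqref{eq:balls}. Put $a=1+k$ on the balls of
type $k$, and $a=1$ elsewhere. Then \eqref{eq:dil} gives b).
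\end{proof}

\section{Proof of Theorem \ref{theo:line}}

We need three lemmas, which hold in every dimension and will be used again in
Section 4. The first one constructs couplings by rotations.

\begin{lem}\label{lem:rot}
Let $\mu$ be a finite measure and $\nu=\rho\mu$, with $|\rho-1|\leq\tau\leq1$.
Let $F\subset L^\infty(\mu)$ be a space of dimension at most two, containing the
constants, on which the inner products of $L^2(\mu)$ and $L^2(\nu)$ agree. Then
there is a linear isometry $V:L^2(\nu)\to L^2(\mu)$ such that for bounded $\phi$,
$$\|V\phi-\phi\|_\mu\leq4\tau\,\mu(\RR^d)^{1/2}
\inf_{\ell\in F}\|\phi-\ell\|_{L^\infty(\mu)} .$$
\end{lem}

\begin{proof}
Multiplication by $s=\sqrt\rho$ is an isometry from $L^2(\nu)$ to $L^2(\mu)$, and
$|s-1|\leq\tau$. A unit vector $u$ can be sent to a unit vector $u'$ by an
orthogonal operator which fixes $\{u,u'\}^\perp$ and is at distance $\|u-u'\|$
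from the identity. Let $e_1,e_2$ be an orthonormal basis of $F$. Choose in this
way $R_1$ sending $se_1$ to $e_1$, and then $R_2$ sending $R_1(se_2)$ to $e_2$
(take $R_2=\id$ if $\dim F=1$). Then $R_2e_1=e_1$, $\|R_1-\id\|\leq\tau$ and
$\|R_2-\id\|\leq2\tau$. The isometry $V\phi=R_2R_1(s\phi)$ is the identity on
$F$, and $\|V\phi-\phi\|_\mu\leq3\tau\|\phi\|_\nu+\tau\|\phi\|_\mu$. Apply this to
$\phi-\ell$, noting that $\mu$ and $\nu$ have the same mass.
\end{proof}

The second lemma gives lower bounds for $D$. Its proof uses dyadic truncations in
the manner of Maz'ya \cite{Ma}.

\begin{lem}\label{lem:key}
Let $\gamma_1,\dots,\gamma_n$ be Lipschitz functions and $\la_j>0$, with
$\sum_j|\nabla\gamma_j|/\la_j\leq1$ almost everywhere. Then, with a universal
constant $C$,
$$\Big|\int\sum_j\gamma_j\,d(\nu-\mu)\Big|\leq C\,D(\mu,\nu)
\Big(\sum_j\la_j^2\,(\mu+\nu)(\gamma_j\neq0)\Big)^{1/2}.$$
\end{lem}

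\begin{proof}
Splitting into positive and negative parts, we may assume $\gamma_j\geq0$. Let
$\theta(t)=\sqrt t\cos(\frac\pi2\log_2t)$ on $[1/2,2]$, and $\theta=0$ elsewhere.
This function is Lipschitz, and $\sum_{k\in\mathbb Z}2^k\theta(2^{-k}t)^2=t$ for
$t\geq0$. The functions $\phi_{jk}=2^k\theta(2^{-k}\gamma_j/\la_j)$ satisfy
$$\gamma_j=\la_j\sum_k2^{-k}\phi_{jk}^2,\qquad
\sum_{j,k}|\nabla\phi_{jk}|\leq C,\qquad
\sum_k4^{-k}\phi_{jk}^2\leq C\1_{\{\gamma_j\neq0\}} .$$
The integral to be estimated is
$$\sum_{j,k}\big(\|\phi_{jk}\|_\nu-\|\phi_{jk}\|_\mu\big)\,
\la_j2^{-k}\big(\|\phi_{jk}\|_\nu+\|\phi_{jk}\|_\mu\big).$$
We conclude by the Cauchy--Schwarz inequality and Proposition \ref{prop:basic} ii).
\end{proof}

The third lemma is a standard use of Minty's parametrization \cite{Mi}.

\begin{lem}\label{lem:pot}
Let $\pi$ be a quadratic optimal plan between $\mu,\nu\in\mathcal P_2(\RR^d)$.
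There is $g\in C^1(\RR^d)$ with $\Lip(\nabla g)\leq2$ such that, for $\pi$-almost
every $(x,y)$,
$$g(y)-g(x)\geq\tfrac12|x-y|^2\quad\mbox{and}\quad|\nabla g(x)|\leq2|x-y| .$$
\end{lem}

\begin{proof}
The plan is carried by the graph of $\partial\psi$, for a lower semicontinuous
convex function $\psi$. The map $p=(\id+\partial\psi)^{-1}$ is the gradient of
the conjugate of $\psi+|\cdot|^2/2$, and $\id-2p$ is $1$-Lipschitz by
monotonicity. Choose $g$ with $\nabla g(z)=2z-2p(2z)$. Then
$\nabla g(\frac{x+y}2)=y-x$ for $\pi$-almost every $(x,y)$. Both inequalities
follow by expanding around this midpoint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:line}]
{\it Necessity.} Assume \eqref{eq:eff}. Fix $I$ as in the statement, let
$l=|I|$, and let $\omega$ be the oscillation of $Q$ on $3I$. Let $\alpha$ equal
$1$ on the left third of $3I$, $-1$ on the right third, and $0$ elsewhere. For
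$0<\eps<1$, let $\nu$ be the image of $(1+\eps\alpha(u))du$ under $Q$. Apply
Lemma \ref{lem:rot}, with $F$ the constants, to the parts of $\mu$ and $\nu$
coming from $3I$. With Proposition \ref{prop:basic} i), this gives
$D^2(\mu,\nu)\leq48\eps^2l\omega^2$.

For $u\in I$, the quantile function of $\nu$ takes the value $Q(u)$ at
$u+\eps l$. Therefore
$$\int_I\left(\frac{Q(u+\eps l)-Q(u)}{\eps l}\right)^2du
\leq\frac{W_2^2(\mu,\nu)}{\eps^2l^2}\leq\frac{48C^2\omega^2}l .$$
Letting $\eps\to0$ shows that $Q$ belongs to $H^1$ on the interior of $I$, with
$\int_Iw^2\leq48C^2\omega^2/l$. As $I$ is arbitrary, $Q$ is locally absolutely
continuous and $\omega=\int_{3I}w$. This proves \eqref{eq:RH}.

\medskip

{\it Sufficiency.} Assume \eqref{eq:RH}. Below, $C$ denotes constants depending
only on $A$. By Gehring's lemma in its local form (\cite{Gi}, Ch.~V), there is
$p=p(A)>2$ such that, for the same intervals $I$,
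\begin{equation}\label{eq:gehring}
\left(\frac1{|I|}\int_Iw^p\right)^{1/p}\leq\frac C{|I|}\int_{3I}w .
\end{equation}
(The dilation factor in such inequalities can be changed by subdividing $I$.)
Let $r=p/(p-1)<2$.

Let $\nu\neq\mu$ have quantile function $\hat Q$, and write $W=W_2(\mu,\nu)$.
Take $g$ from Lemma \ref{lem:pot}, for the plan which is the law of
$(Q,\hat Q)$. On $(0,1)$, set
$$G=|g'\circ Q|,\qquad
h(u)=\sup_{J\ni u}\Big(\frac1{|J|}\int_JG^r\Big)^{1/r},\qquad
H=\max(h,|\hat Q-Q|),$$
where $J$ ranges over the subintervals of $(0,1)$. Since $G$ is continuous,
$G\leq h$ everywhere. Since $r<2$, the maximal theorem gives
$W\leq\|H\|_2\leq CW$. For a constant $\Lambda\geq4$ to be chosen, and $j\geq0$,
put
$$\la_j=2\Lambda^j\|H\|_2,\qquad O_j=\{h>\la_j\}.$$
These are open proper subsets of $(0,1)$. We shall perform Lipschitz truncations
of $g$ (see \cite{AF}) at the levels $\la_j$, in such a way that the derivatives
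of their differences have bounded overlap.

\medskip

{\it Step 1.} We show that, for $\Lambda$ large enough, every component
$I=(a,b)$ of $O_j$ with $0<a<b<1$ satisfies
\begin{equation}\label{eq:sparse}
\int_IGw\leq C\la_j\int_Iw,\qquad\int_{I\cap O_{j+1}}w\leq\frac12\int_Iw .
\end{equation}
Cut $I$ into intervals $J$ at the points whose distance to $\{a,b\}$ is
$(2/3)^k|I|/2$, $k\geq0$. The intervals $3J$ lie in $I$ and have bounded overlap,
and $J$ is at distance $2|J|$ from $\{a,b\}$. Since $h(a),h(b)\leq\la_j$, the
mean of $G^r$ is at most $C\la_j^r$ on every interval which meets $J$ and has
length at least $|J|$. H\"older's inequality and \eqref{eq:gehring} then give
$\int_JGw\leq C\la_j\int_{3J}w$.

If $\Lambda$ is large, only intervals contained in $3J$ can make $h$ exceed
$\la_{j+1}$ at a point of $J$. The weak maximal inequality thus gives
$|J\cap O_{j+1}|\leq C\Lambda^{-r}|J|$. By \eqref{eq:gehring} again,
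$\int_{J\cap O_{j+1}}w\leq C\Lambda^{-1}\int_{3J}w$. These constants do not
depend on $\Lambda$. Summing over $J$ and fixing $\Lambda=\Lambda(A)$ proves
\eqref{eq:sparse}.

\medskip

{\it Step 2.} Let $Y_j$ be the closure of $Q((0,1)\setminus O_j)$, and let $Z_j$
be the closed $\la_j$-neighbourhood of $Y_j$. Both sets increase with $j$. We
have $|g'|\leq\la_j$ on $Y_j$, and so $|g'|\leq3\la_j$ on $Z_j$. Moreover
\begin{equation}\label{eq:inZ}
Q(u),\hat Q(u)\in Z_j\quad\mbox{whenever }H(u)\leq\la_j .
\end{equation}
We claim that every bounded component $\Gamma$ of $\RR\setminus Z_j$ satisfies
\begin{equation}\label{eq:gap}
\int_\Gamma|g'|\leq C\la_j\,|\Gamma\cap Z_{j+1}| .
\end{equation}
Since $Q$ is continuous and nondecreasing, $\Gamma=(Q(a)+\la_j,Q(b)-\la_j)$ for a
component $(a,b)$ as in Step 1. Let $l=Q(b)-Q(a)$. If $l<8\la_j$, then
$\Gamma\subset Z_{j+1}$ and $|g'|\leq9\la_j$ on $\Gamma$. If $l\geq8\la_j$, the
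change of variables $x=Q(u)$ in \eqref{eq:sparse} gives
$\int_\Gamma|g'|\leq C\la_jl$ and $|\Gamma\cap Y_{j+1}|\geq l/2-2\la_j\geq l/4$.
This proves \eqref{eq:gap} in both cases.

Define a Lipschitz function $g_j$ as follows. It equals $g$ on $Z_j$ and is
constant on each unbounded component of $\RR\setminus Z_j$. On a bounded
component $\Gamma$, its derivative is the multiple of $\1_{\Gamma\cap Z_{j+1}}$
with integral $\int_\Gamma g'$. By \eqref{eq:gap},
$|g_j'|\leq C\la_j\1_{Z_{j+1}}$. Hence $\gamma_j=g_{j+1}-g_j$ vanishes on $Z_j$,
and
$$|\gamma_j'|\leq C\la_j\1_{Z_{j+2}\setminus Z_j}\quad\mbox{almost everywhere}.$$

{\it Step 3.} A point belongs to at most two of the sets $Z_{j+2}\setminus Z_j$.
We apply Lemma \ref{lem:key} to $g_0$, and then to the family
$(\gamma_j)_{j<n}$. With \eqref{eq:inZ}, we get for every $n$
$$\int g_n\,d(\nu-\mu)\leq CD\la_0
+CD\Big(\sum_j\la_j^2\,|\{H>\la_j\}|\Big)^{1/2}\leq CDW .$$
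On the other hand, $g_n(\hat Q)-g_n(Q)$ is at least $\frac12|\hat Q-Q|^2$ on
$\{H\leq\la_n\}$, by \eqref{eq:inZ} and Lemma \ref{lem:pot}. On $\{H>\la_n\}$ its
absolute value is at most $C\la_nH\leq CH^2$. Letting $n\to\infty$ gives
$W^2/2\leq CDW$, which is \eqref{eq:eff}.
\end{proof}

\section{Proof of Theorem \ref{theo:higher}}

In this section $d\geq2$, $m$ is the uniform law on $[0,1]^d$, and $c,C$ are
positive constants depending only on $d$. The main step is the following
construction. It exploits the fact that the deviations of a Lipschitz function
from affine functions are square summable over scales \cite{Do,Jo}. Only the
martingale form of this fact is needed.

\begin{prop}\label{prop:ex}
Let $n\geq1$ and $\eps=\frac12(8n)^{-n}$. There is a probability measure $\nu$ on
$[0,1]^d$, with density between $1/2$ and $3/2$, such that
$$D(m,\nu)\leq C\eps,\qquad W_\infty(m,\nu)\leq2^n\eps .$$
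There is also a function $g\in C^1(\RR^d)$, vanishing outside $[0,1]^d$, such that
\begin{equation}\label{eq:test}
\int g\,d(\nu-m)\geq c\eps n,\qquad\|\nabla g\|_m\leq C\sqrt n,\qquad
\Lip(\nabla g)\leq C/\eps .
\end{equation}
\end{prop}

\begin{proof}
Let $N=4n$. The intervals $[kN^{-j},(k+1)N^{-j})\subset[0,1)$ are said to be of
generation $j$. Let $E_j$ be the set of points of $[0,1)$ whose first $j$ digits
in base $N$ are multiples of $4$, and let $A_j=E_j\setminus E_{j+1}$. Then
$|E_j|=4^{-j}$, and the sets $A_j$ are disjoint. The function
$$\alpha(t)=\tfrac13(\sin2\pi t-2\sin4\pi t)$$
is bounded by $1$, and is orthogonal to $1$, $t$ and $t^2$ on $[0,1]$. Put
$\tau_j=\eps(2N)^j$, so that $\tau_j\leq1/2$ for $j\leq n$, and define
$$\nu(dx)=\Big(1+\sum_{j=1}^n\tau_j\,\alpha(N^jx_1)\1_{A_j}(x_2)\Big)m(dx).$$

Write $x=(x_1,x_2,x'')$. If $x_2\in A_j$ and $I$ is of generation $j$, the two
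densities give the same mass to the segment $I\times\{(x_2,x'')\}$. The monotone
rearrangement on this segment moves points by at most $\tau_j|I|=2^j\eps$. This
proves the bound on $W_\infty$.

\medskip

{\it The coupling.} On each such segment, apply Lemma \ref{lem:rot} with $F$ the
affine functions of $x_1$. The resulting operator depends only on $j$ and $I$.
Using the identity on the remaining lines, we obtain an isometry
$V:L^2(\nu)\to L^2(m)$.

To estimate its cost, let $(z,x'')$ be uniformly distributed on
$E_{n+1}\times[0,1]^{d-2}$. For $1\leq j\leq n$, define $z_j$ from $z$ by keeping
the first $j$ digits, adding a uniform element of $\{1,2,3\}$ to the next digit,
and resampling all later digits uniformly. Then $z_j$ is uniform on $A_j$, and
$|z_j-z|\leq4N^{-j-1}$.

Let $\phi$ be $1$-Lipschitz, and let $\psi=\phi(\cdot,z,x'')$. Denote by $\psi_j$
the function which is affine on each interval of generation $j$ and agrees with
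$\psi$ at the endpoints. The derivatives $\psi_j'$ are successive conditional
expectations of $\psi'$, so
\begin{equation}\label{eq:mart}
\sum_j\|\psi_{j+1}'-\psi_j'\|_{L^2(0,1)}^2\leq1 .
\end{equation}
We have $|\phi(\cdot,z_j,x'')-\psi_{j+1}|\leq5N^{-j-1}$. Thus, on an interval $I$
of generation $j$,
$$\sup_I|\phi(\cdot,z_j,x'')-\psi_j|
\leq5N^{-j-1}+|I|^{1/2}\|\psi_{j+1}'-\psi_j'\|_{L^2(I)} .$$
Lemma \ref{lem:rot} and \eqref{eq:mart} now give
\begin{align*}
\|V\phi-\phi\|_m^2
&\leq\sum_{j=1}^n16\tau_j^2|A_j|\ \EE\sum_I|I|\sup_I|\phi(\cdot,z_j,x'')-\psi_j|^2\\
&\leq32\eps^2\sum_{j=1}^n\Big(25N^{-2}
+\EE\|\psi_{j+1}'-\psi_j'\|_{L^2(0,1)}^2\Big)
\leq32\eps^2\Big(\frac{25n}{N^2}+1\Big).
\end{align*}
Hence $D(m,\nu)\leq C\eps$.

\medskip

{\it The test function.} On the cube, let
$g(x)=\tilde g(x)\prod_{i\neq2}\sin^2\pi x_i$, where
$$\tilde g(x)=\sum_{j=1}^n2^jN^{-j}\sin(2\pi N^jx_1)\,
\sin^2(\pi N^jx_2)\,\1_{E_j}(x_2),$$
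and extend $g$ by zero. Since $E_j$ is a union of intervals of generation $j$,
$g$ is of class $C^1$ and $\Lip(\nabla g)\leq C(2N)^n\leq C/\eps$. Orthogonality
in $x_1$ gives $\|\nabla\tilde g\|_m^2\leq C\sum_j4^j|E_j|=Cn$. As
$|\tilde g|\leq1$, the bound on $\|\nabla g\|_m$ follows.

All frequencies of $\sin(2\pi N^jt)\alpha(N^kt)$ are multiples of $4$, whence
$$\int_0^1\sin^2(\pi t)\sin(2\pi N^jt)\,\alpha(N^kt)\,dt=\tfrac1{12}\1_{\{j=k\}} .$$
Also $\int_{A_j}\sin^2(\pi N^jt)\,dt\geq\frac12|E_j|-|E_{j+1}|=4^{-j-1}$.
Therefore
$$\int g\,d(\nu-m)\geq c\sum_{j=1}^n\tau_j\,2^jN^{-j}4^{-j}=c\eps n .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:higher}]
{\it The lower bound in ii).} Take $\nu$ and $g$ from Proposition \ref{prop:ex},
and let $W=W_2(m,\nu)$. Integrating Taylor's formula for $g(y)-g(x)$ against an
optimal plan gives
\begin{equation}\label{eq:taylor}
\int g\,d(\nu-m)\leq\|\nabla g\|_m\,W+\tfrac12\Lip(\nabla g)\,W^2 .
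\end{equation}
With \eqref{eq:test}, this yields $W\geq c\eps\sqrt n$. Thus $W_2/D\geq c\sqrt n$
and $W_\infty/W_2\leq C2^n$, which proves the bound for large $R$. For bounded
$R$, take a translate of $m$.

\medskip

{\it Proof of i).} For $x_0\in\RR^d$ and $r>0$, consider the finite measure
$$\mu_r(B)=\mu(x_0+rB)/\mu(x_0+r[0,1]^d),$$
and let $m_r$ be its restriction to $[0,1]^d$. By the differentiation theorem for
measures, we can choose $x_0$ so that these are well defined and $m_r\to m$ in
total variation as $r\to0$.

Fix $n$, take $\nu$ and $g$ as above, and let $\nu_r=(\mu_r-m_r)+\nu$. For small
$r$, Proposition \ref{prop:basic} i) gives
$$D(\mu_r,\nu_r)\leq W_2(m_r,m)+D(m,\nu)\leq C\eps .$$
Since $g$ and $\nabla g$ vanish outside the cube, \eqref{eq:test} remains true
for $(\mu_r,\nu_r)$ when $r$ is small, with constants changed by a factor $2$.
The argument of \eqref{eq:taylor} gives $W_2(\mu_r,\nu_r)\geq c\eps\sqrt n$. The
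ratio $W_2/D$ is unchanged when both measures are translated, dilated or
multiplied by a constant. So it is at least $c\sqrt n$ for some pair of
probability measures with first element $\mu$, and $n$ is arbitrary.

\medskip

{\it The upper bound in ii).} Let $\nu\neq m$, $W=W_2(m,\nu)$, and assume
$W_\infty(m,\nu)\leq RW$. Take a quadratic optimal plan $\pi$ and the function
$g$ of Lemma \ref{lem:pot}. Let $h$ be a large constant times the
Hardy--Littlewood maximal function of $|\nabla g|\1_{[0,1]^d}$. Then
$\|h\|_m\leq CW$ and, for $x,x'$ in the cube (see \cite{Ha}),
$$|\nabla g(x)|\leq h(x),\qquad|g(x)-g(x')|\leq|x-x'|\,(h(x)+h(x')).$$
Put $H(x,y)=\max(h(x),|x-y|)$ and $\la_j=2^{j+1}\|H\|_\pi$. Let $Z_j$ be the
closed $\la_j$-neighbourhood of the nonempty set
$Y_j=\{x\in[0,1]^d:h(x)\leq\la_j\}$.

The function $g$ is $C\la_j$-Lipschitz on $Z_j$. For two points at distance at
most $\la_j$, this follows from $\Lip(\nabla g)\leq2$. For other pairs, compare
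with nearby points of $Y_j$. Let $g_j$ be a $C\la_j$-Lipschitz extension of
$g|_{Z_j}$ to $\RR^d$. We have $(m+\nu)(Z_j^c)\leq2\pi(H>\la_j)$. Applying Lemma
\ref{lem:key} separately to $g_0$ and to each $g_{j+1}-g_j$, we obtain
\begin{equation}\label{eq:levels}
\int g_n\,d(\nu-m)\leq CD\Big(\la_0+\sum_{j<n}\la_j\,\pi(H>\la_j)^{1/2}\Big)
\leq CDW\sqrt{n+1}.
\end{equation}

To estimate the remainder $g-g_n$, assume $\la_n\geq RW$, and use a second plan
between $m$ and $\nu$, for which $|x-y|\leq RW$ almost surely. If
$h(x)\leq\la_n$, then $g-g_n$ vanishes at both $x$ and $y$. Otherwise its
increment between these points is at most $CRWh(x)$. Hence
$$\int(g-g_n)\,d(\nu-m)\leq CRW\int_{\{h>\la_n\}}h\,dm\leq CRW^3/\la_n .$$
Since $\la_n\geq2^nW$, we can choose $n\leq C\log(eR)$ so that $\la_n\geq RW$ and
this bound is at most $W^2/4$. Lemma \ref{lem:pot} gives
$\int g\,d(\nu-m)\geq W^2/2$. With \eqref{eq:levels}, we conclude that
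$W\leq CD\sqrt{\log(eR)}$.
\end{proof}

\section{Application: the best strong coupling of martingale measures}

We now return to the setting of \cite{FGM}. On a filtered space
$(\Omega,\mathcal F,\mathcal F_t,\PP)$, let $M$ be an orthogonal martingale
measure \cite{Wa} with covariance measure $q_t(da)dk_t$. Here $k$ is predictable
and increasing, with $\EE k_t<\infty$, and $q_t$ is predictable with values in
$\mathcal P_2(\RR^d)$. Let $\hat q_t$ be a second such process. ``Almost
everywhere'' refers to the measure $\PP(d\omega)dk_t(\omega)$.

Let $\hat M$ be an orthogonal martingale measure for the same filtration, with
covariance measure $\hat q_t(da)dk_t$. A predictable process $\eta\geq0$ is an
{\it error bound} for $\hat M$ if
\begin{equation}\label{eq:bound}
\EE\left(\int_0^S\!\!\int\phi(s,a)M(ds,da)-\int_0^S\!\!\int\phi(s,a)\hat M(ds,da)\right)^2
\leq\EE\int_0^S\Lip(\phi(s,\cdot))^2\,\eta_s^2\,dk_s
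\end{equation}
for all $S>0$ and all predictable $\phi$, Lipschitz in $a$, with
$\EE\int_0^S\int\phi^2\,d(q_s+\hat q_s)\,dk_s<\infty$. Doob's inequality then
bounds the supremum over $[0,S]$, at the price of a factor $4$. When $q_t$ has a
density, the coupling of \cite{FGM} has the error bound $W_2(q_t,\hat q_t)$.

\begin{theo}\label{theo:coupling}
\begin{itemize}
\item[i)] Every error bound for any such $\hat M$ satisfies
$\eta_t\geq D(q_t,\hat q_t)$ almost everywhere.
\item[ii)] Assume that $q_t$ has infinite support almost everywhere, and let
$\eps>0$. Then $(\Omega,\mathcal F,\mathcal F_t,\PP)$ carries an orthogonal
martingale measure $\hat M$ with covariance measure $\hat q_t(da)dk_t$ and error
bound $(1+\eps)D(q_t,\hat q_t)$. If $M$ is continuous, so is $\hat M$.
\end{itemize}
\end{theo}

\begin{proof}
Let $\mathcal V$ be the $\mathbb Q$-vector space generated by $1$ and by a
countable dense subset of $\mathcal L$. It is dense in $L^2(\mu)$ for every
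$\mu\in\mathcal P_2(\RR^d)$.

i) We may restrict all integrals to a predictable set on which $t$ and the second
moments of $q_t$ and $\hat q_t$ are bounded. For $\phi,\psi\in\mathcal V$, the
Kunita--Watanabe inequality shows that the predictable bracket of
$\int\phi\,dM$ and $\int\psi\,d\hat M$ has a density $b_t(\phi,\psi)$ with
respect to $dk_t$, and that
$|b_t(\phi,\psi)|\leq\|\phi\|_{q_t}\|\psi\|_{\hat q_t}$. Outside a single null
set, $b_t$ is $\mathbb Q$-bilinear. So
$b_t(\phi,\psi)=\langle\phi,K_t\psi\rangle_{q_t}$ for a contraction $K_t$.

Apply \eqref{eq:bound} to $\1_B(t,\omega)\phi(a)$, for all predictable sets $B$.
We obtain, almost everywhere, $e(K_t,\phi)\leq\Lip(\phi)^2\eta_t^2$ for all
$\phi\in\mathcal V$. The choice $\phi=1$ gives $K_t1=1$. By density and
Proposition \ref{prop:basic} iii), $D(q_t,\hat q_t)\leq\eta_t$.

\medskip

ii) We first show that, if $\mu$ has infinite support, there is a linear isometry
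$V:L^2(\nu)\to L^2(\mu)$ such that
\begin{equation}\label{eq:iso}
\|V\phi-\phi\|_\mu\leq(1+\eps)D(\mu,\nu)\Lip(\phi)
\quad\mbox{for all Lipschitz }\phi .
\end{equation}
If $\mu=\nu$, take the identity. Otherwise $D>0$; let $K$ attain the first
minimum in Proposition \ref{prop:basic} iii). Let $\Pi_n$ be finite rank
orthogonal projections in $L^2(\mu)$, with $\Pi_n1=1$, which increase to the
identity. The kernel of $\Pi_n$ is infinite dimensional, so there is an isometry
$S_n$ of $L^2(\nu)$ into it. Then
$$V_n=\Pi_nK+S_n(\id-K^*\Pi_nK)^{1/2}$$
is an isometry with $V_n1=1$. Since $\Pi_n(V_n-K)=0$,
$$\big|\,\|V_n\phi-\phi\|_\mu^2-e(K,\phi)\big|
\leq4\|\phi-\Pi_n\phi\|_\mu\|\phi\|_\nu .$$
The right side tends to zero uniformly on the compact set $\mathcal L$. Thus
$V_n$ satisfies \eqref{eq:iso} for large $n$.

Next we choose $V$ measurably. The Gram--Schmidt procedure applied to an
enumeration of $\mathcal V$ gives orthonormal bases $(e_i^\mu)$ of the spaces
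$L^2(\mu)$, with $e_i^\mu(a)$ Borel in $(\mu,a)$. Identify $V$ with its matrix in
these bases, completed by zeros if necessary. It is enough to check
\eqref{eq:iso} on $\mathcal V$, and $D$ is continuous for $W_2$. So the triples
$(\mu,\nu,V)$ in which $V$ is an isometry satisfying \eqref{eq:iso} form a Borel
set. By the Jankov--von Neumann theorem (\cite{Ke}, Theorem 18.1), a Borel set in
a product of Polish spaces has a universally measurable selection over its
projection. Compose this selection with $(q_t,\hat q_t)$ and modify the result on
a null set. We get a predictable matrix $V_t$, which is almost everywhere an
isometry satisfying \eqref{eq:iso} for $(q_t,\hat q_t)$.

If $\psi$ is predictable and square integrable, the expansion of
$V_s\psi(s,\cdot)$ in the basis $(e_i^{q_s})$ converges in
$L^2(\PP(d\omega)dk_s\,q_s(da))$. This function therefore has a predictable
version, and we can set
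$$\hat M_t(B)=\int_0^t\!\!\int(V_s\1_B)(a)\,M(ds,da).$$
Since $V_s$ preserves inner products, $\hat M_t$ is countably additive in
$L^2(\PP)$ and
$\langle\hat M(B),\hat M(B')\rangle_t=\int_0^t\hat q_s(B\cap B')\,dk_s$. Thus
$\hat M$ is an orthogonal martingale measure with the required covariance, and it
is continuous when $M$ is. The identity $\int\psi\,d\hat M=\int V_s\psi\,dM$ holds
for simple $\psi$, and extends by isometry. The left side of \eqref{eq:bound}
then equals $\EE\int_0^S\|\phi(s,\cdot)-V_s\phi(s,\cdot)\|_{q_s}^2\,dk_s$, and
\eqref{eq:iso} completes the proof.
\end{proof}

\begin{rem}
\begin{itemize}
\item[i)] When $q_t$ has a density, the error bound of \cite{FGM} is thus the
smallest possible one exactly when $(q_t,\hat q_t)$ satisfies a) or b) of Theorem
\ref{theo:rigid} almost everywhere. The classical representation theorems for
martingale measures \cite{EKM} use an extension of the probability space. Theorem
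\ref{theo:coupling} i) applies on any extension on which $M$ remains a martingale
measure, so an extension cannot give a bound below $D$.
\item[ii)] Theorem \ref{theo:coupling} ii) allows $q_t$ to be purely atomic, in
which case there may be no transport map at all. The assumption of infinite
support cannot simply be dropped. If $q_t$ is a Dirac mass and $M$ is a Brownian
motion generating the filtration, martingale representation forces $\hat q_t$ to
be a Dirac mass.
\item[iii)] As in \cite{FGM}, only the covariance of $\hat M$ is prescribed. If
$M$ is a white noise and $\hat q_t$ is deterministic, then $\hat M$ is a white
noise by L\'evy's theorem. If $M$ is a compensated Poisson measure, our $\hat M$
need not be one, whereas transportation preserves this property.
\item[iv)] Theorem \ref{theo:higher} is sharp in terms of $W_\infty/W_2$. In
terms of $L=\log(1/W_2)$ alone, for measures $\nu$ on the cube and large $L$, it
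gives $W_2/D\leq C\sqrt L$, while Proposition \ref{prop:ex} gives examples with
$W_2/D\geq c\sqrt{L/\log L}$. We have not determined the exact order in this
parameter.
\end{itemize}
\end{rem}

\end{document}
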